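# THE COMPLEXITY OF MULTIPLIER METHODS FOR CONVEXIFIABLE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete minimax problem is studied for $m$ functions that become convex under the transformation $t\mapsto\exp(rt)$, $r>0$. We count the exact minimizations of Polyak's exponential Lagrangian, with parameter $k=pr$ and $p>1$, that are needed to reach the error $r^{-1}\ln(1+\varepsilon)$. The functions are observed only near the minimizers, and the number of variables is unrestricted. For $m^{-2}\le\varepsilon\le m^{1/p}$ the count is determined up to a factor depending on $p$. At fixed accuracy it has order $m^{r/(k+r)}$, whereas $O(\ln m)$ minimizations suffice for convex problems.

The lower bound covers randomized and Newton-type multiplier rules, and it holds on $C^\infty$ problems that satisfy the second-order sufficient conditions. The upper bound is attained by a deterministic rule whose arithmetic cost is not counted. For $p=2$ this rule solves Chebyshev approximation problems to relative accuracy $\varepsilon\le1$ with $O((m/\varepsilon)^{1/3})$ weighted least squares problems.

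**Key words.** minimax problem, monotone transformation, multiplier method, oracle complexity, reweighted least squares

**AMS(MOS) subject classifications.** 90C47, 90C60

## 1. Introduction

Polyak [15] proposed to minimize $F=\max_{1\le i\le m}f_i$ by means of the function

$$A(x,u,k)=k^{-1}\sum u_i\exp(kf_i(x)),$$

which is the ordinary Lagrangian of a monotonically transformed problem. Under second-order conditions the transformation makes the Lagrangian locally convex even when the $f_i$ are not convex. For large $k$ his multiplier method converges linearly near the solution, and Newton steps for the dual problem make the convergence quadratic. The constants and neighborhoods in these results depend on the problem.

Large values of $k$ make $A$ ill-conditioned, so one would like a global estimate for bounded $k$. For convex $f_i$ such an estimate is known: the average of the first $N$ minimizers has error at most $(kN)^{-1}\ln m$ (cf. [17], [18]).

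We ask what remains of this in the most favorable nonconvex case, in which all the functions $\exp(rf_i)$ are convex for some $r\in(0,k)$. Then every subproblem is convex and $A$ has a global saddle point. Put $p=k/r$, and suppose that the $f_i$ are observed only near the exact minimizers of the subproblems. We prove that the worst-case number of minimizations needed for the error $r^{-1}\ln(1+\varepsilon)$ is, up to a factor depending on $p$,

$$
\begin{cases}
(m/\varepsilon^{p})^{1/(p+1)}, & 1\le\varepsilon\le m^{1/p},\\
(m/\varepsilon^{p-1})^{1/(p+1)}, & m^{-1/2}\le\varepsilon\le1,\\
(m/\varepsilon)^{1/3}, & m^{-2}\le\varepsilon\le m^{-1/2}.
\end{cases}
$$

Thus $\ln m$ is replaced by a power of $m$. No relaxation operator in the general method of [15] avoids this, and neither does any other increasing transformation $\Psi$ with $r\le\Psi''/\Psi'\le k$.

After the transformation the subproblems are weighted least $p$th problems (see [6]). For $p=1$ they are the subproblems of price-directive decomposition, for which lower bounds are given in [9], [11]. For $p=2$ the upper bound $m^{1/3}$, up to logarithms and at fixed accuracy, originates in the width reduction of Christiano et al. [7]. For linear Chebyshev approximation the best bounds of this type known to us contain the term $m^{1/3}\varepsilon^{-2/3}$ (see [8] and, with more general linear systems, [5]). We reduce the count to $m^{1/3}\varepsilon^{-1/3}$, although, unlike those papers, we do not bound the work between the subproblems. The exponent $1/(p+1)$ also arises in [1] for $\ell_p$ proximal oracles, together with lower bounds in that different model. We know of no earlier lower bound for arbitrary reweighting rules with $1<p<\infty$.

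Our hard problems descend from the resisting oracles of [14]. The idea of hiding affine pieces in coordinates of small weight was used by Aguirre and Ostrovskii [2]. They proved a lower bound of order $1/N$ for deterministic minimization of entropy-smooth functions in dimension of order $N^2$.

Our method uses width reduction [7], [8], the accelerated level scheme [12], and a variant of Grünbaum's inequality [10]. It also relies on the insight of [4], [13] that localization methods can exploit an $\ell_1$ bound on the solution, which for smooth functions leads to cubic rates. The localization lemma needed here is proved in § 4.

## 2. Convexifiable minimax problems

Let $f_i:R^n\to R$, $i=1,\dots,m$, be of class $C^1$, and let $F=\max f_i$ have bounded level sets. We consider the problem

$$F^*=\min\{F(x)\mid x\in R^n\}\tag{1}$$

under the condition that, for a given $r>0$,

$$g_i=\exp(rf_i)\ \text{ is convex},\qquad i=1,\dots,m.\tag{2}$$

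Such $f_i$ are called $r$-convex [3]. Condition (2) says exactly that $A(\cdot,u,r)$ is convex for every $u$ in the unit simplex $S_m$. For $k=pr$ we have $kA(x,u,k)=\sum u_ig_i(x)^p$. We call $x$ an *$\varepsilon$-solution* if $F(x)-F^*\le r^{-1}\ln(1+\varepsilon)$, that is, if

$$\max_i g_i(x)\le(1+\varepsilon)g^*,\qquad g^*=\exp(rF^*).\tag{3}$$

We call the problem *regular* if it satisfies the hypotheses (2)–(6) of [15]. In addition to compactness of a level set, these require a Kuhn–Tucker point $(x^*,u^*)$ with the following properties:

- the vectors $(f_i'(x^*),-1)$ of the active functions are linearly independent, and their multipliers are positive;
- the matrix $\sum u_i^*f_i''(x^*)$ is positive definite on the common kernel of the active gradients;
- the $f_i''$ are Lipschitz near $x^*$.

A *call* consists in choosing $u\in S_m$ and functions $\Psi_i\in C^2(R)$ with

$$\Psi_i'>0,\qquad r\le\Psi_i''/\Psi_i'\le k.\tag{4}$$

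The answer is a minimizer of $\sum u_i\Psi_i(f_i(x))$, together with the germs of all the $f_i$ at that point. Minimizers will exist in all the cases below. The lower bound on $\Psi_i''/\Psi_i'$ keeps the subproblem convex, and the upper bound limits the penalty parameter.

A *method* knows $m,n,r,k,\varepsilon$, makes its calls adaptively and possibly at random, and returns an arbitrary point of $R^n$. It has no other information about the $f_i$. The derivatives of the dual function $\min_xA(x,u,k)$ are determined by the answers. Hence the multiplier method of [15] and its combinations with gradient, quasi-Newton and Newton relaxation are methods in this sense, provided that the subproblems are solved exactly and the multipliers stay nonnegative.

Set $\omega(t)=t^2$ for $|t|\le1$ and $\omega(t)=|t|^p$ for $|t|\ge1$, and let $\omega^{-1}$ be the inverse function on $[0,\infty)$. Define $T=T(\varepsilon)>0$ by

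$$T\,\omega(\varepsilon T)=m\min\{\varepsilon,1\}.\tag{5}$$

This is the function displayed in § 1. It decreases from $m$ to $1$ on $[m^{-2},m^{1/p}]$. Below, $C$ denotes constants that depend only on $p$, $|u|=\sum u_i$, and $\mathbf 1=(1,\dots,1)$.

## 3. Lower bound

**THEOREM 1.** *Let $p\ge1$, $\varepsilon>0$, $N\ge1$, and put $\eta=\min\{\varepsilon,1\}$, $a=1024\,\varepsilon N$, $\Gamma=(1+2a)^{p-1}$.*

(1) *Suppose that*

$$a\,(1+2N(\Gamma-1))\le m\eta/8.\tag{6}$$

*Then for every method with $N$ calls there is a regular problem* (1), (2), *with $n=m+1$ and $f_i\in C^\infty$, on which the method fails to return an $\varepsilon$-solution with probability at least $1/4$.*

(2) *For $p>1$ there is $c(p)>0$ such that* (6) *holds whenever $m^{-2}\le\varepsilon\le m^{1/p}$ and $N\le c(p)T(\varepsilon)$.*

*Proof.* Put $\gamma=\eta/(16N)$, and regard $S_m$ as a subset of $R^m\times\{0\}\subset R^{m+1}$.

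*The functions.* Given a finite nonempty family of affine functions $P$ on $R^{m+1}$, which we call pieces, set

$$\psi(v)=\mathbb E\min_P\,(P(v)+\zeta_P).$$

Here the $\zeta_P$ are independent and have a fixed even $C^\infty$ density supported in $[-\gamma/2,\gamma/2]$. This regularized minimum is concave and $C^\infty$, and it lies within $\gamma/2$ of $\min P$. The gradient $\psi'(v)$ is a convex combination of the slopes of the pieces, and $\psi(v)-\langle\psi'(v),v\rangle$ is within $\gamma/2$ of the same combination of their constant terms. A piece that exceeds the minimum at $v$ by more than $\gamma$ can be deleted without changing $\psi$ near $v$.

Define

$$h(x)=\max_v\{\psi(v)-\langle v,x\rangle-\gamma\|v\|^2/4\},\qquad g_i(x)=x_i+h(x),\quad i\le m.\tag{7}$$

The map $v\mapsto x=\psi'(v)-\gamma v/2$ is a $C^\infty$ diffeomorphism of $R^{m+1}$, and its inverse gives the maximizer $v(x)=-h'(x)$. Therefore $h$ is $C^\infty$ and strictly convex, and it grows quadratically. Its germ at $x$ is determined by the germ of $\psi$ at $v=v(x)$, and

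$$h(x)=\psi(v)-\langle\psi'(v),v\rangle+\gamma\|v\|^2/4 .$$

We choose the pieces at random. Mark each cell $(i,j)$, $1\le i\le m$, $j=1,2,\dots$, independently with probability $1/m$. Each marked cell with $j\le16N$ contributes the piece

$$P_{ij}(v)=1+j\gamma+av_i .$$

With probability at least $3/4$ there are at most $64N$ such cells. In that case fix a positive $u^*\in S_m$ with $u_i^*\ge1/(128N)$ for each of them; otherwise let $u^*=\mathbf 1/m$. Choose an independent uniform sign $\sigma$, and add the piece

$$P_*(v)=1+\eta+\gamma\langle u^*,v\rangle/2+\sigma av_{m+1}.$$

Taking for $v$ in (7) the $i$th unit vector $e_i$ shows that $g_i>1$ everywhere. So the functions $f_i=r^{-1}\ln g_i$ are $C^\infty$ and define a problem (1), (2). The same is true for every nonempty subfamily of the pieces.

*The solution.* Suppose that there are at most $64N$ pieces $P_{ij}$. At $v=u^*$ they are all at least $1+8\varepsilon$, while $P_*\le1+2\varepsilon$. Hence $\psi=P_*$ near $u^*$. At the corresponding point $x^*=\sigma ae_{m+1}$ we have

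$$g_i(x^*)=1+\eta+\gamma\|u^*\|^2/4,\qquad g_i'(x^*)=e_i-u^*,\qquad g_i''(x^*)=2\gamma^{-1}I .$$

Thus $x^*$ is the solution, $u^*>0$ is its multiplier, and $g^*\le1+2\eta$. The vectors $(f_i'(x^*),-1)$ are independent, and on the common kernel of the gradients the form $f_i''(x^*)$ equals $2(\gamma rg^*)^{-1}I$. So the problem is regular.

At $v=u^*+\sigma e_{m+1}$ all the pieces are at least $1+8\varepsilon$. If $\sigma x_{m+1}\le0$, then (7) gives

$$\max_i g_i(x)\ge\langle u^*,x\rangle+h(x)\ge1+8\varepsilon-\gamma>(1+\varepsilon)(1+2\eta).\tag{8}$$

It remains to show that the method is unlikely to learn $\sigma$.

*The answer to a call.* Put $\Theta_i(g)=\Psi_i(r^{-1}\ln g)$. Condition (4) becomes $\Theta_i'>0$ and $0\le g\Theta_i''/\Theta_i'\le p-1$. For any nonempty subfamily of pieces, the function $\sum u_i\Theta_i(g_i(x))$ is therefore strictly convex and coercive. At its unique minimizer $x$, the vector $v=v(x)$ belongs to $S_m$, and $v_i$ is proportional to $u_i\Theta_i'(g_i(x))$. It follows that $x_i\le a$ for $i\le m$ and $h(x)\le1+2\eta$, so $1\le g_i(x)\le1+2a$. Hence

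$$\Gamma^{-1}\bar u_i\le v_i\le\Gamma\bar u_i,\qquad\text{where }\ \bar u_i=u_i\Theta_i'(1)\Big/\sum_l u_l\Theta_l'(1).\tag{9}$$

The vector $\bar u\in S_m$ depends only on the call.

*A simulation.* We run the method while inspecting the cells one at a time. At each call we do the following.

(a) Inspect new cells in order of increasing $j\gamma+a\Gamma\bar u_i$ until a marked cell is found. Let $L$ be the value of this expression at that cell.

(b) Inspect all remaining cells with $j\gamma+a\Gamma^{-1}\bar u_i\le L+\gamma$.

(c) If $L>\eta/2$, abort. Otherwise answer the call using only the pieces $P_{ij}$ found so far.

The simulation does not involve $\sigma$. If $L\le\eta/2$, the cell found in (a) has $j\le16N$. By (9), its piece is at most $1+L$ at the vector $v$ of the simulated answer. The pieces not yet found exceed $1+L+\gamma$ there, by (b) and (9), and so does $P_*$. Thus the simulated minimizer and germs are those of the full problem.

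Let $I_a$ be the total number of inspections of type (a). Then $\mathbb EI_a\le mN$. For the cells of column $i$ inspected in one step (b), the number $j\gamma$ lies in an interval of length $\gamma+a(\Gamma-\Gamma^{-1})\bar u_i$. So this step inspects at most $2m+2a(\Gamma-1)/\gamma$ cells. On the other hand, after this step at least $(L-a\bar u_i)/\gamma$ cells of column $i$ have been inspected. Summation over $i$ gives, at every call,

$$mL-a\le\gamma(I_a+2mN)+2aN(\Gamma-1).$$

If $I_a\le4mN$, then (6) yields $L\le6N\gamma+\eta/8=\eta/2$, and the simulation never aborts.

With probability at least $1/2$ we have both $I_a\le4mN$ and at most $64N$ pieces $P_{ij}$. This event and the simulated output $x$ are jointly independent of $\sigma$. So with probability at least $1/4$ the event occurs and $\sigma x_{m+1}\le0$. In that case the problem is regular and the method fails, by (8). Averaging over the marks and the sign proves assertion (1).

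For assertion (2), observe that $a(\Gamma-1)\le C\omega(\varepsilon N)$. If $N\le cT$ with $c\le1$, then $N\omega(\varepsilon N)\le cm\eta$ by (5). Moreover $\varepsilon T\le m\eta$. This follows from $T\le m$ when $\varepsilon\le1$, and from (5) and $T\ge1$ when $\varepsilon\ge1$. Hence the left side of (6) is at most $Ccm\eta$. □

**COROLLARY 1.** *If a method with $N$ calls and $k\ge r$ attains $F(x)-F^*\le r^{-1}\ln2$ with probability greater than $3/4$ on every regular problem* (1), (2), *then*

$$k>r\left(\frac{\ln m}{\ln(2049N)}-1\right).$$

Indeed, for $\varepsilon=1$ the left side of (6) is at most $N(2049N)^p$, so (6) holds if $(2049N)^{p+1}\le m$.

A single minimization of Motzkin's function $\sum\exp(kf_i)$ attains this accuracy with $k=r\log_2m$ [15, Lemma 1]. At this accuracy, therefore, $N$ minimizations with multipliers reduce the necessary $k$ by a factor of at most $O(\ln 2N)$. In the convex case the sufficient value of $k$ falls by the factor $N$.

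## 4. Lemmas

From now on $p>1$. It is convenient to work with the values of the functions. Let $Y\subset R^m_+$ be a convex set such that $g^*=\inf_{g\in Y}\max_ig_i>0$ and such that

$$\varphi(u)=\min_{g\in Y}\sum u_ig_i^p$$

is attained for every $u>0$. The minimizer $g(u)$ is unique. For problem (1), (2) we take $Y=\{(g_1(x),\dots,g_m(x))\mid x\in R^n\}+R^m_+$, and then one minimization of $A(\cdot,u/|u|,k)$ yields $g(u)$.

By separation there is $u^*\in S_m$ with $\langle u^*,g\rangle\ge g^*$ on $Y$. Set

$$\Delta(u)=\frac{(g^*)^p|u|}{\varphi(u)}\ge1,\qquad \nu_i(u)=\frac{g_i(u)^p}{\varphi(u)},\qquad \ell(t)=(p-1)\big(1-t^{-1/(p-1)}\big).$$

Note that $\sum u_i\nu_i(u)=1$ and $\ell(t)\le\ln t$.

**LEMMA 1.** *For $u,w>0$ and $\nu=\nu(w)$,*

$$\sum w_i\nu_i\,\ell(u_i/w_i)\le\ln\varphi(u)-\ln\varphi(w)\le\langle\nu,u-w\rangle,\tag{10}$$

$$\sum u_i^*\nu_i^{1/p}\ge g^*\varphi(w)^{-1/p}.\tag{11}$$

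*Proof.* Inequality (11) restates $\langle u^*,g(w)\rangle\ge g^*$. The right inequality in (10) follows from $\varphi(u)\le\varphi(w)\langle\nu,u\rangle$. Optimality of $g(w)$ on the convex set $Y$ and Hölder's inequality give

$$\varphi(w)\le\sum w_ig_i(w)^{p-1}g_i(u)\le\varphi(u)^{1/p}\Big(\varphi(w)\sum w_i\nu_i\,(w_i/u_i)^{1/(p-1)}\Big)^{(p-1)/p}.$$

Taking logarithms and using $\ln t\le t-1$ for the last sum, we obtain the left inequality in (10). □

The next lemma is a form of width reduction [7], [8].

**LEMMA 2.** *There is $\Delta_0=\Delta_0(p)>1$ such that, for every $D\ge\Delta_0$, at most $C(m/D)^{1/(p+1)}$ calls produce $u\in S_m$ with $u\ge\mathbf 1/(2m)$ and $\Delta(u)\le D$.*

*Proof.* Put $H=1+\ln8/\ell(2)$ and $\Delta_0=2^{p+3}H$. We have $\Delta(\mathbf 1/m)\le m$. It suffices to pass from a vector with the bound $D'\in[\Delta_0,m]$ to one with the bound $D'/2$ in $C(m/D')^{1/(p+1)}$ calls, because these costs form a geometric series.

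Repeat the following step. Compute $I=\{i\mid\nu_i(u)\ge H\}$ and $\pi=\sum_{i\in I}u_i\nu_i\le1$, and double $u_i$ for $i\in I$. By (10), the step raises $\ln\varphi$ by at least $\ell(2)\pi$. It raises $|u|$ by at most $\pi/H$. Stop when the sum of the numbers $\pi$ reaches $H-1$, or after $J$ steps. This sum never exceeds $H$, so $|u|\le2$ throughout. If the first stopping rule applies, $\varphi$ has grown at least eightfold and $\Delta\le D'/4$.

Suppose instead that $J$ steps were made, all from points with $\Delta>D'/4$. By (11) and the choice of $\Delta_0$, each of them has

$$\sum_{i\in I}u_i^*\nu_i^{1/p}\ge(D'/8)^{1/p}-H^{1/p}\ge\tfrac12(D'/8)^{1/p}.$$

At least $J/2$ steps have $\pi\le2H/J$. In such a step, an index $i\in I$ that has already been doubled $j$ times satisfies $\nu_i\le\pi/u_i\le2^{-j}\cdot4Hm/J$. Summation over these steps gives

$$\tfrac14J\,(D'/8)^{1/p}\le(4Hm/J)^{1/p}\sum_{j\ge0}2^{-j/p},$$

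that is, $J^{p+1}\le Cm/D'$. Choose the least $J$ that violates this inequality. Then some iterate has $\Delta\le D'/4$.

Take the iterate with the largest $\varphi(u)/|u|$, normalize it, and average it with $\mathbf 1/m$. This at most doubles $\Delta$. □

We shall use the following theorem of Prékopa [16].

**PROPOSITION 1.** *If $V:R^m\times R\to R\cup\{+\infty\}$ is convex, then $t\mapsto\int\exp(-V(S,t))\,dS$ is log-concave.*

The last lemma localizes an unknown nonnegative vector by means of cuts with a margin.

**LEMMA 3.** *Let $\mu>0$, $0<c\le1$, and $\beta\in R^m$, $\beta>0$. There is a rule that computes $q^t\in R^m_+$ from $y^1,\dots,y^{t-1}\in R^m$ and has the following property. Suppose that $y_i^t\ge0$ whenever $q_i^t=0$, and that some $q^*\in R^m_+$ satisfies*

$$\langle y^t,q^*-q^t\rangle\ge cM_t,\qquad M_t=\mu+\sum(q_i^t+\beta_i)\,\omega(y_i^t),\qquad t=1,\dots,J.\tag{12}$$

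*Then $J\le C'\mu^{-1}\sum q_i^*\,\omega^{-1}(\mu/\beta_i)$, where $C'$ depends only on $p$ and $c$.*

*Proof.* Put $p'=p/(p-1)$, $\delta=c/100$, and

$$B_i=\max\{\beta_i,\mu\},\qquad\pi_i=\beta_i/B_i,\qquad\sigma_i=\delta\sqrt{\mu B_i}.$$

We use pairs $(s,S)\in R^m\times R^m$ with $S_i\ge B_i-\sigma_i$ and $0\le s_i\le S_i$. In particular $S_i\ge\mu/2$. The function

$$H_i(s_i,S_i)=\pi_i^{-1/p}s_i/p'+\pi_i^{1/p'}S_i/p-s_i^{1/p'}S_i^{1/p}$$

is convex, positively homogeneous and nonnegative, and it vanishes for $s_i=\pi_iS_i$. With a constant $\kappa=\kappa(p,c)$ chosen below, set

$$U_0(s,S)=\sum\Big(\frac{S_i-B_i+\sigma_i}{\sigma_i}+\frac\kappa\mu H_i(s_i,S_i)\Big),\qquad Z(U)=\int\exp\big(-\min_sU(s,S)\big)\prod\frac{dS_i}{\sigma_i}.$$

Then $Z(U_0)=1$.

The rule is as follows. Let $\bar s=\bar s(S)$ minimize $U_{t-1}(\cdot,S)$. It is unique by strict convexity, and it is positive because $H_i$ has slope $-\infty$ at $s_i=0$. Give $S$ the probability density proportional to $\exp(-U_{t-1}(\bar s,S))$, and put

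$$z^t=\mathbb E\,\bar s(S),\qquad q^t=(z^t-\beta)_+,\qquad U_t=U_{t-1}+\Big(1-\frac{\langle y^t,s-z^t\rangle}{cM_t}\Big)_+ .$$

All the $U_t$ are convex. The expectations exist because $U_t\ge U_0$.

*A lower bound for $Z(U_J)$.* Let the $X_i$ be independent standard exponential variables. Put $\xi_i=B_i+\sigma_i(X_i-1)$, and consider

$$S_i=q_i^*+\xi_i,\qquad s_i=q_i^*+\pi_i\xi_i=q_i^*+\beta_i+\pi_i\sigma_i(X_i-1).$$

By subadditivity, $H_i(s_i,S_i)\le H_i(q_i^*,q_i^*)\le(\pi_i^{-1/p}-1)q_i^*$. Treating the cases $\beta_i\ge\mu$ and $\beta_i<\mu$ separately, we find

$$U_0(s,S)-\sum X_i\le\Omega:=(\delta^{-1}+\kappa)\,\mu^{-1}\sum q_i^*\,\omega^{-1}(\mu/\beta_i).$$

The vector $q^t+\beta-z^t$ is nonnegative and vanishes wherever $q_i^t>0$. By the sign condition and (12), $\langle y^t,q^*+\beta-z^t\rangle\ge cM_t$. So at $(s,S)$ we have

$$U_t-U_{t-1}\le(cM_t)^{-1}\Big|\sum y_i^t\pi_i\sigma_i(X_i-1)\Big|.$$

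Here $\pi_i\sigma_i=\delta\min\{\beta_i,\sqrt{\mu\beta_i}\}$. Estimate the terms with $|y_i^t|\le1$ through their variance, and the other terms by the triangle inequality. Each group contributes at most $\delta M_t$ to the expected absolute value, so $\mathbb E(U_t-U_{t-1})\le0.02$. Jensen's inequality now gives

$$Z(U_J)\ge\mathbb E\exp\Big(\sum X_i-U_J(s,S)\Big)\ge\exp(-\Omega-0.02J).\tag{13}$$

*An upper bound for $Z(U_t)/Z(U_{t-1})$.* We drop the index $t$ and use the distribution of $S$ that defines $z$. Put

$$D(s,S)=U_{t-1}(s,S)-U_{t-1}(\bar s,S),\qquad\lambda_i=(S_i/\bar s_i)^{1/p}\ge1,\qquad d_i=\frac{(s_i-\bar s_i)^2}{s_i+\bar s_i}.$$

There is $c_0=c_0(p)>0$ such that $1+(x-1)/p'-x^{1/p'}\ge c_0(x-1)^2/(x+1)$ for $x\ge0$. Since $\bar s$ is a minimizer, $D$ is at least the Bregman divergence in $s$ of the summand $(\kappa/\mu)\sum H_i$. Therefore

$$D\ge\frac{\kappa c_0}{\mu}\sum\lambda_id_i .$$

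Let $\mathcal G$ be the event $\sum\bar s_i\omega(y_i)\le10M$. Since $z\le q+\beta$, it has probability at least $0.9$. Put $L=20M/\mu\ge1$. On $\mathcal G$, an index with $|y_i|>1$ satisfies $|y_i|^p\le10M/\bar s_i\le L\lambda_i^p$. Consequently $|y_i|\le L\lambda_i$ and $y_i^2/\lambda_i\le L\omega(y_i)$ for all $i$. Also $|s_i-\bar s_i|\le d_i+\sqrt{2\bar s_id_i}$. By the Cauchy–Schwarz inequality,

$$|\langle y,s-\bar s\rangle|\le L\sum\lambda_id_i+\Big(20LM\sum\lambda_id_i\Big)^{1/2}\le20M\Big(\frac D{\kappa c_0}+\sqrt{\frac D{\kappa c_0}}\Big).$$

Choose $\kappa$ so large that this implies

$$|\langle y,s-\bar s\rangle|\le cM(1+D)/10\qquad\text{on }\mathcal G,\text{ for all }s.\tag{14}$$

Let $\zeta=\langle y,\bar s-z\rangle/(cM)$, so that $\mathbb E\zeta=0$, and set

$$W(x)=\mathbb E\exp\big(-\inf\{D(s,S)\mid\langle y,s-z\rangle\le cMx\}\big).$$

By Proposition 1, $W$ is log-concave. Taking $s=\bar s$ shows that $W(x)\ge\Pr(\zeta\le x)$, so $W(\zeta)$ stochastically dominates a uniform variable on $(0,1)$. By Jensen's inequality, $\ln W(0)\ge\mathbb E\ln W(\zeta)\ge-1$.

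On $\mathcal G\cap\{\zeta>0.4\}$, inequality (14) shows that $D>3$ whenever $\langle y,s-z\rangle\le0$. Hence

$$\Pr(\mathcal G\cap\{\zeta\le0.4\})\ge e^{-1}-0.1-e^{-3}>0.2 .$$

On this last event (14) gives, for all $s$,

$$U_t(s,S)-U_{t-1}(\bar s,S)\ge D+1-0.4-(1+D)/10\ge1/2 .$$

Since $U_t\ge U_{t-1}$ everywhere, it follows that $Z(U_t)/Z(U_{t-1})\le1-0.2(1-e^{-1/2})<e^{-0.07}$. Comparison with (13) yields $J\le20\,\Omega$. □

## 5. Optimal multiplier method

**THEOREM 2.** *Let $p>1$ and $0<\varepsilon\le m^{1/p}$. There is a deterministic method that returns an $\varepsilon$-solution of every problem* (1), (2), *in any dimension $n$, after at most $CT(\varepsilon)$ exact minimizations of $A(\cdot,u,k)$ with $u>0$. It chooses the multipliers from the values of the $f_i$ at the minimizers, and its output is a convex combination of the minimizers.*

*Proof.* We first find $u>0$ with $\Delta(u)\le(1+\varepsilon)^p$, for any set $Y$ as in § 4. Put $\alpha=\max\{1/2,1/p\}$, and define for $u>0$

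$$G(u)=\ln\frac{(g^*)^p}{\varphi(u)}+|u|-1,\qquad R(u)=|u|+\frac{\alpha-m^{-\alpha}\sum u_i^{1-\alpha}}{1-\alpha},\qquad\chi(u)=\sum u_i^*(mu_i)^{-\alpha}.$$

These functions are convex, $G\ge\ln\Delta\ge0$, and $R\ge R(\mathbf 1/m)=0$. Set

$$\Phi_\mu=(1-\mu)G+\mu R,\qquad K=8\big(3+(1-\alpha)^{-1}\big)+\ln\Delta_0 .$$

Differences of values of $\Phi_\mu$ can be computed without knowing $g^*$. We call $u$ *$\mu$-central* if $\Phi_\mu(u)\le K\mu$ and $\chi(u)\le K$. The main part of the proof is a stage that turns a $\mu$-central vector $u$, with $\mu\le1/2$, into a $\mu/2$-central vector in $CT(\mu)$ calls.

*One step of the stage.* Write $\Phi=\Phi_\mu$, and put

$$\theta=1/T(\mu)\le1,\qquad\tilde u=u+8\mu\mathbf 1/m,\qquad b=\tilde u/8,\qquad\beta=b/\theta .$$

The function $\Phi(u)-|u|$ is nonincreasing in each coordinate, so $\Phi(\tilde u)\le(K+8)\mu$. Given $v\ge b$ and $q\ge0$, make a call at

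$$w=(1-\theta)v+\theta(b+q)\ge b+\theta q=\theta(q+\beta).$$

With $\nu=\nu(w)$, put

$$\rho_i=(1-\mu)\nu_i+\mu(mw_i)^{-\alpha},\qquad\tau_i=\min\{\rho_i-1,\ p\rho_i^{1/p}\}.$$

By (10), convexity of $R$, and the inequality $(t^{1-\alpha}-1)/(1-\alpha)\ge\ln t\ge\ell(t)$, every $w'>0$ satisfies

$$\sum\big(\rho_iw_i\,\ell(w_i'/w_i)-(w_i'-w_i)\big)\le\Phi(w)-\Phi(w')\le\langle\rho-\mathbf 1,w'-w\rangle.\tag{15}$$

Fix $\Lambda=\Lambda(p)\ge1$ such that $\ell(1+x)\ge x-\Lambda x^2$ for $|x|\le1/2$, and let $c=1/(16\Lambda p^p)$. Define $y$ and $w^+$ by

$$
\begin{aligned}
y_i&=\max\Big\{\tau_i,\ -\frac{2\Lambda q_i}{q_i+\beta_i}\Big\},& w_i^+&=w_i+\frac{\theta(q_i+\beta_i)y_i}{2\Lambda}&&\text{if }\rho_i<1,\\
y_i&=\tau_i,& w_i^+&=w_i\Big(1+\frac{\rho_i-1}{2\Lambda\rho_i}\Big)&&\text{if }\rho_i\ge1.
\end{aligned}
$$

Then $y\ge\tau$, $w^+\ge b$, $w^+\ge w/2$, and $y_i\ge0$ whenever $q_i=0$. We claim that

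$$\Phi(w)-\Phi(w^+)\ge\theta\Big(\langle y-\tau,q\rangle+c\sum(q_i+\beta_i)\,\omega(y_i)\Big).\tag{16}$$

Consider the $i$th term on the left of (15) for $w'=w^+$. If $\rho_i<1$, then $\tau_i=\rho_i-1$. With $d=w_i-w_i^+$, the term is at least

$$|\tau_i|d-\frac{\Lambda d^2}{\theta(q_i+\beta_i)}=(y_i-\tau_i)d+\frac{\theta(q_i+\beta_i)y_i^2}{4\Lambda}.$$

Here $|y_i|\le1$, and $d=\theta q_i$ whenever $y_i\ne\tau_i$. If $\rho_i\ge1$, the term is at least $w_i(\rho_i-1)^2/(4\Lambda\rho_i)$. We have $\omega(\tau_i)\le(\rho_i-1)^2$ for $\rho_i\le2$, and $\omega(\tau_i)\le p^p\rho_i$ for $\rho_i>2$. In both cases $\omega(\tau_i)\le4p^p(\rho_i-1)^2/\rho_i$. This proves (16).

*The cut supplied by a step.* Since $w_i\ge\mu/m$, we have $\mu(mw_i)^{-\alpha}\le1$. Checking each of the two expressions in the definition of $\tau_i$, we obtain

$$\tau_i\ge(1-\mu)\,p(\nu_i^{1/p}-1)+\mu\big((mw_i)^{-\alpha}-1\big).$$

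By (11) and $t-1\ge\ln t$, it follows that

$$\langle\tau,u^*\rangle\ge(1-\mu)\ln\frac{(g^*)^p}{\varphi(w)}+\mu(\chi(w)-1).$$

Further, $\langle\rho-\mathbf 1,w\rangle=(1-\mu)(1-|w|)+\mu\big(m^{-\alpha}\sum w_i^{1-\alpha}-|w|\big)$. Hence

$$\langle\tau,u^*\rangle-\langle\rho-\mathbf 1,w\rangle\ge\Phi(w)+\mu\big(\chi(w)-(1-\alpha)^{-1}\big).\tag{17}$$

Now use $\langle\tau,q\rangle\le\langle\rho-\mathbf 1,q\rangle$ and the identity

$$q=\frac{1-\theta}{\theta}(w-v)+\frac18(w-\tilde u)+\frac78w .$$

The right inequality in (15), applied at $v$ and at $\tilde u$, together with (17) gives

$$\Big\langle\tau,\frac78u^*-q\Big\rangle\ge\frac{\Phi(w)-(1-\theta)\Phi(v)}\theta-\frac{\Phi(\tilde u)}8+\frac78\mu\Big(\chi(w)-\frac1{1-\alpha}\Big).$$

Let $M=\mu+\sum(q_i+\beta_i)\omega(y_i)$, and introduce the affine function

$$l(u')=\langle y,\tfrac78u'-q\rangle-cM,$$

which is known to the method. From $y\ge\tau$, (16), and $\chi(w)\ge\chi(w^+)/2$, we obtain

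$$l(u^*)\ge\frac{\Phi(w^+)-(1-\theta)\Phi(v)}\theta+\frac7{16}\mu\chi(w^+)-\Big(2+\frac1{1-\alpha}+\frac K8\Big)\mu.\tag{18}$$

*The stage.* Start with $v=\tilde u$, and let $q$ be supplied by the rule of Lemma 3 with the parameters $\mu,c,\beta$. At each step compute $y$ and $w^+$, and make a second call at $w^+$.

- If $\Phi(w^+)\le\Phi(v)-\theta\mu$, replace $v$ by $w^+$ and keep $q$. This is a *descent step*.
- Otherwise keep $v$, pass $y$ to the rule, and obtain the next $q$. This is a *null step*.

Since $\Phi\ge0$, there are at most $(K+8)T(\mu)$ descent steps. At the $t$th null step, (18) and the choice of $K$ give

$$l_t(u^*)\ge\Phi(w^+_t)+\tfrac7{16}\mu\chi(w^+_t)-K\mu/4.\tag{19}$$

The polytope $Q=\{u'\in S_m\mid\sum u_i'(mu_i)^{-\alpha}\le K\}$ is known, and it contains $u^*$. Put $X=\mu T(\mu)$. By (5), $\omega(X)=m\mu\theta$, so $\mu/\beta_i\le8\omega(X)/(mu_i)$. Also $\omega^{-1}(t\,\omega(X))\le(1+t^\alpha)X$ for all $t>0$. Therefore

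$$\mu^{-1}\sum u_i'\,\omega^{-1}(\mu/\beta_i)\le(1+8K)\,T(\mu)\qquad\text{for all }u'\in Q .$$

Stop after $J=\lfloor C'(1+8K)T(\mu)\rfloor+1$ null steps. By Lemma 3 with $q^*=\frac78u'$, no $u'\in Q$ satisfies $l_t(u')\ge0$ for all $t\le J$. By linear programming duality we can compute $\lambda\in S_J$ such that $\sum\lambda_tl_t<0$ on $Q$.

Set $\hat u=\sum\lambda_tw_t^+$. By (19) and convexity,

$$\Phi_\mu(\hat u)+\tfrac7{16}\mu\chi(\hat u)\le K\mu/4 .$$

Since $0\le\Phi_{\mu/2}\le2\Phi_\mu$, the vector $\hat u$ is $\mu/2$-central. The stage has used at most $CT(\mu)$ calls.

*The total number of calls.* Let $\varepsilon\le1$. Lemma 2 with $D=\Delta_0$ gives, in $CT(1)$ calls, a vector with $G\le\ln\Delta_0$, $R\le(1-\alpha)^{-1}$ and $\chi\le2$. This vector is $1/2$-central. Run the stages until we have a $\mu$-central $u$ with $\mu\le\varepsilon/(4K)$. Then

$$\ln\Delta(u)\le2\Phi_\mu(u)\le\varepsilon/2\le\ln(1+\varepsilon).$$

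Halving $\mu\le1$ multiplies $T(\mu)$ by a factor between $2^{1/3}$ and $2^{(p-1)/(p+1)}$. So the total number of calls is at most $CT(\varepsilon)$.

If $1<\varepsilon^p<\Delta_0$, use the method for $\varepsilon=1$. If $\varepsilon^p\ge\Delta_0$, use Lemma 2 with $D=\varepsilon^p$. In all cases $\Delta(u)\le(1+\varepsilon)^p$. We make one more call at the final $u$.

*The primal solution.* Let $x^t$ be the minimizers obtained for problem (1), and let $g^t=(g_1(x^t),\dots,g_m(x^t))$. The polytope $\bar Y=\operatorname{conv}\{g^t\}$ lies in $Y$ and contains all the answers. The method would therefore make the same calls, and receive the same answers, on $\bar Y$.

Let $\bar g^*=\min_{g\in\bar Y}\max_ig_i$. The estimate just proved, applied to $\bar Y$, gives

$$(\bar g^*)^p\le(1+\varepsilon)^p\varphi(u)/|u|\le(1+\varepsilon)^p(g^*)^p .$$

Find by linear programming a convex combination of the $g^t$ that attains $\bar g^*$. By (2), the same combination of the $x^t$ satisfies (3). □

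**COROLLARY 2.** *Let $p>1$ and $m^{-2}\le\varepsilon\le m^{1/p}$. The least $N\ge1$ for which some method with $N$ calls returns an $\varepsilon$-solution of every problem* (1), (2) *with probability greater than $3/4$ lies between $c(p)T(\varepsilon)$ and $C(p)T(\varepsilon)$. The same is true for deterministic methods, and for the subclass of regular $C^\infty$ problems.*

*Remark 1.* The proof of Theorem 2 uses only that the $g_i$ are convex and nonnegative, that $g^*>0$, and that the minima are attained. It therefore applies to $g_i(x)=|\langle a_i,x\rangle-b_i|$ with $p=2$. For $\varepsilon\le1$, a Chebyshev approximation of relative accuracy $\varepsilon$ is thus obtained from $O((m/\varepsilon)^{1/3})$ weighted least squares problems, whose weights are computed from the earlier residuals alone. (If $g^*=0$, one such problem suffices.) Theorem 1 shows that this count is optimal for general convex $g_i$ when $\varepsilon\ge m^{-2}$. It does not show this for linear residuals.

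*Remark 2.* Theorem 1 does not conflict with the local estimates of [15], whose hypotheses the hard problems satisfy. It shows that the threshold for $k$, the constants and the neighborhoods in those estimates cannot together yield a global bound better than $T(\varepsilon)$ in terms of $m$, $r$ and $k$. The rule of Lemma 3 requires $m$-dimensional integration, and we do not know whether the order $T(\varepsilon)$ can be attained with multiplier updates as cheap as those of [15].
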